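# Actively Secure Noise Generation for Pure Differential Privacy with a Number of Field Operations Independent of the Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eriguchi, Ichikawa, Kunihiro and Nuida gave constant-round multiparty protocols for generating discrete Laplace noise. For $(\epsilon,\delta)$-differential privacy and sensitivity $\Delta$, their cost grows with $\log(1/\delta)$ and with $\Delta/\epsilon$. We remove both dependences. Our main protocol releases an integer-valued query with $\delta=0$, and is perfectly secure against $t<n/2$ passive or $t<n/3$ active corruptions. For any fixed $\rho>0$, its error is at most $(\Delta/\epsilon)(\ln(2/\beta)+\rho)$ with probability $1-\beta$. It takes a constant number of rounds and $O(t\log(2t/\beta))$ operations on secret-shared elements of a large prime field $\mathbb Z_q$, whatever $\epsilon$, $\Delta$ and $q$ are. The protocol lets individual parties supply parts of the noise, and we prove that this is necessary in the arithmetic black-box model. If $\epsilon\le1$ and the error is at most $\sqrt q$ with probability $1/2$, then additive noise made only from joint uniform randomness costs $\Omega(\min\{\log(1/\delta),\log q\})$ operations. A second protocol matches this bound for $\delta=0$ and constant $\beta$. For $\epsilon\le1$, a third protocol keeps the mean squared error below $(2+\rho)(\Delta/\epsilon)^2$ under active attack, at a cost that depends on $\delta$ only through $\log\log(1/\delta)$.

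**Index Terms**—Differential privacy, secure multiparty computation, secret sharing, lower bounds.

## 1 Introduction

Secure multiparty computation (MPC) hides the inputs of a computation but not what its output reveals about them. Differential privacy limits the latter leakage by perturbing the output. When there is no trusted curator, the parties must generate the perturbation in secret-shared form.

There are two standard ways to do so. In the first, each party samples some noise locally and the contributions are added. This is cheap, but extra noise is needed to make up for the contributions known to the adversary, and one actively corrupted party can make the output meaningless. In the second, the parties securely evaluate a sampling algorithm on joint uniform randomness [2]. This resists active adversaries, but the sampler must reproduce events of probability about $\delta$ and every digit of the noise.

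Eriguchi, Ichikawa, Kunihiro and Nuida [1] formalized the second approach and obtained constant-round protocols for the discrete Laplace distribution. Their Theorem 1 uses 19 rounds and $O(d\log N+\log q)$ multiplications over $\mathbb Z_q$, where $d\ge\log(1/\delta)$ and $N\ge(\Delta/\epsilon)\ln(1/\delta)$. Their Theorem 2 uses 14 rounds and $O(dN)$ multiplications. They also obtain communication independent of $\epsilon$ and $\delta$, but only for binomial noise, with computational privacy, and with the error multiplied by $\binom nt^{1/2}$.

To our knowledge, no earlier protocol combines active security, the accuracy of the Laplace mechanism, and a cost for one sample that is independent of the privacy budget.

### 1.1 Our Results

We consider one integer-valued query and write $\sigma=\Delta/\epsilon$. Our protocols are perfectly secure against $t<n/2$ passive or $t<n/3$ active static corruptions. The *cost* of a protocol is the number of sharings, random values, multiplications and openings over $\mathbb Z_q$ that its noise generation uses. The prime $q$ must be large enough to hold the answer (Section 2). In this overview, the accuracy parameter $\rho\in(0,1]$ is a constant.

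#### 1.1.1 A Protocol with Cost Independent of the Privacy Budget

Theorem 1 gives an $(\epsilon,0)$-differentially private protocol of cost $O(t\log(2t/\beta))$ that never aborts. It takes 8 rounds in the accounting of [1]. With probability $1-\beta$, its error exceeds the usual error bound of the discrete Laplace mechanism by at most $\rho\sigma$. For $\epsilon\le\Delta$, the error is at most $\sigma\ln(2/\beta)$, which is the better of the two bounds in [1]. For fixed $t$ and $\beta$, the cost is constant.

The idea is to sample only the middle digits of the noise jointly. Privacy needs the high and low digits, but accuracy hardly depends on them. So each of $t+1$ parties supplies its own version of them, and one honest version suffices for privacy.

- A party's high part is not verified. It is multiplied by a joint secret coin that is rarely 1, which limits the *probability* of any damage.
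- A party's low part undergoes a coarse range test, which limits the *size* of any damage.

If either safeguard fails, only accuracy suffers. Both can therefore be calibrated to $\beta$ instead of $\delta$.

#### 1.1.2 Two Variants

Theorem 2 uses only joint uniform randomness. It gives $\delta=0$ and the same accuracy at cost $O(\log(q/\beta))$.

In Theorem 1, an active adversary can control the output with a small probability, which is included in $\beta$. Theorem 3 removes this possibility for $\epsilon\le1$ and $\delta>0$. Its error is always bounded, and its mean squared error is at most $(2+\rho)\sigma^2$. Its cost is $O(\log(2\sigma)+t\log(2t)+t\log\log(8/\delta))$.

#### 1.1.3 A Lower Bound

Theorem 4 concerns additive noise computed from joint uniform randomness by multiplications and adaptive openings, as in the Laplace protocols of [1]. If $\epsilon\le1$ and the error is at most $\sqrt q$ with probability $1/2$, then the expected cost is $\Omega(\min\{\log(1/\delta),\log q\})$. In this range, Theorem 2 is optimal among such protocols for $\delta=0$ and constant $\beta$, and none of them can match Theorem 1.

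### 1.2 Related Work

Dwork et al. [2] sample a geometric variable through its independent binary digits, and we build on this. Champion, shelat and Ullman [3] reduce the amortized cost of the biased coins when many are needed. Later joint samplers use rejection sampling [4], [5], table lookups [6], [7], [8], or parallel coin tossing [9]. For a single sample, their cost still increases as $\delta$ decreases. We do not compare amortized costs.

Sums of local noise are treated in [2], [10], [11], and Fu and Wang [12] study statistical tests against poisoned contributions. Wang et al. [13] verify local noise among three servers by replication, at the price of more variance or weaker privacy against a server. In the protocol of Shi et al. [10], each party adds noise only with small probability. There the party tosses its own coin, whereas our coin is outside its control.

Several of our tools are known.

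- The range test is a secret-shared form of the interval proof of Brickell, Chaum, Damgård and van de Graaf [14].
- Refining discrete Laplace noise by adding independent noise is studied by Hillebrand et al. [15].
- Theorem 2 obtains $\delta=0$ by mixing with the uniform distribution, as in Balcer and Vadhan [16].
- Theorem 4 adapts the degree method of Strassen [17].

## 2 Preliminaries

### 2.1 Notations

We write $[m]=\{1,\dots,m\}$ and $[0..m)=\{0,\dots,m-1\}$, and $\log$ has base 2. For an odd prime $q$, we identify $\mathbb Z_q$ with the integers in $(-q/2,q/2)$. The distribution $\mathsf{DL}(w)$ gives mass $w^{|k|}(1-w)/(1+w)$ to $k\in\mathbb Z$. It is the law of the difference of two independent geometric variables with ratio $w$.

The query $g:D^n\to\mathbb Z$ satisfies $|g|\le R$ and changes by at most $\Delta\ge1$ when one input changes. We set $\sigma=\Delta/\epsilon$ and $p=e^{-1/\sigma}$.

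### 2.2 Secure Multiparty Computation

We work in the arithmetic black-box model. The parties hold secret values $[\![a]\!]$ in $\mathbb Z_q$. Affine operations are free, and each of the following has cost one:

- **Deal:** one party shares a value of its choice.
- **Rand:** the parties obtain a uniformly random secret value.
- **Mult:** the parties multiply two secret values.
- **Open:** a secret value is revealed to everyone.

A corrupted dealer may choose any value, depending on its view. With Shamir sharing and $q>n$, these operations have perfectly secure constant-round realizations against $t<n/2$ passive corruptions, and, using broadcast, against $t<n/3$ active corruptions [18], [19]. We assume throughout that $t\ge1$ and that one of these two settings holds. By composition, it suffices to prove security in the black-box model.

As in [1], we are given a perfectly secure protocol $\Pi_g$ that computes $[\![g(\boldsymbol x')]\!]$. Here $\boldsymbol x'\in D^n$ is the input vector after the corrupted parties have substituted their inputs. Its cost is not counted.

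We use the following primitives, with the counts of [1, Sec. 2.2.3]. A secret uniform bit takes 2 rounds and cost $O(1)$ [20]. The prefix-ORs of $d$ secret bits take 7 rounds and cost $O(d)$, provided $q>2d$ [21]. The first 2 of these 7 rounds do not involve the bits.

We assume $q>2d$ for every call; our values of $d$ are logarithmic in the parameters. Both primitives resample some random values, each with probability $O(1/q)$, independently of all secrets. Costs are therefore expectations, and round counts ignore resampling as in [1].

Let $\pi=\sum_{k\in[d]}a_k2^{-k}$ have public binary digits $a_k$. Draw secret uniform bits $b_k$, and let $o_1,\dots,o_d$ be the prefix-ORs of the bits $a_k\oplus b_k$, with $o_0=0$. Then $\sum_k(o_k-o_{k-1})a_k$ equals 1 exactly when $\sum_kb_k2^{-k}<\pi$. This gives a secret coin with law exactly $\mathsf{Ber}(\pi)$ in 7 rounds and at cost $O(d)$. It is the coin protocol of [1], with its inner product replaced by a linear combination.

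### 2.3 Differential Privacy

We follow [1, Defs. 1 and 2]. A protocol is *$(t;\epsilon,\delta)$-differentially private for $g$* if the following hold for every adversary corrupting a set $T$ of at most $t$ parties.

- *$t$-Privacy:* its view can be simulated perfectly from $\boldsymbol x_T$ and one call to a trusted party computing $g$.
- *Differential privacy:* if $\boldsymbol x$ and $\boldsymbol y$ differ in one entry outside $T$, then $\Pr[\mathsf{View}(\boldsymbol x)\in S]\le e^\epsilon\Pr[\mathsf{View}(\boldsymbol y)\in S]+\delta$ for all sets $S$.

It has *$(\alpha,\beta)$-utility* if, for every such adversary, the honest parties' output is within $\alpha$ of $g(\boldsymbol x')$ with probability at least $1-\beta$.

A random variable $Y$ on $\mathbb Z$ or $\mathbb Z_q$ is *$\theta$-smooth* if $\Pr[Y=y]\le e^\theta\Pr[Y=y\pm1]$ for all $y$. Reduction modulo $q$ preserves smoothness.

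**Lemma 1.** Consider a protocol that runs $\Pi_g$, generates $[\![E]\!]$ without using the inputs, and opens $g(\boldsymbol x')+E$. Suppose that for every adversary we can write $E=E^*+Y$ in $\mathbb Z_q$ such that:

1. $E^*$ is independent of the pair formed by $Y$ and the view before the last opening;
2. $E^*$ is within statistical distance $\delta_0$ of a $(1/\sigma)$-smooth variable.

Then the protocol is $(t;\epsilon,(1+e^\epsilon)\delta_0)$-differentially private.

*Proof:* A simulator can run the noise generation itself and add $E$ to $g(\boldsymbol x')$. This gives $t$-privacy.

The joint law of $Y$, the earlier view and the substituted inputs does not depend on the honest inputs. Condition on all three. For neighboring inputs, the last opening is then $E^*$ shifted by two constants that differ by at most $\Delta$. For a $(1/\sigma)$-smooth variable, such a shift changes probabilities by a factor of at most $e^{\Delta/\sigma}=e^\epsilon$. Passing to $E^*$ on both sides adds $(1+e^\epsilon)\delta_0$. Averaging over the conditioning completes the proof. □

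## 3 Splitting the Noise into Three Parts

We construct a smooth variable of the form $sZ_0+sNH+V$. The middle part $Z_0$ needs few random bits, the high part $H$ is rarely nonzero, and the low part $V$ is small.

The first lemma chooses each digit so that it compensates for the rounding of the earlier ones. Rounding then costs a little accuracy and no privacy.

**Lemma 2.** Let $\theta>0$, $0<\xi\le1/2$ and $K\ge1$. Put $r=e^{-(1-\xi)\theta}$ and $\Lambda=\log(4/(\xi\min\{\theta,1\}))$. Let $c\ge0$ be the least integer with $(1-\xi)\theta2^c\ge K$, and let $N=2^c$. There are a rational $w\in(0,e^{-K}]$ and probabilities $\pi_j$, $j\in[0..c)$, where $\pi_j$ has $d_j=\lceil2^j\theta\log e+\Lambda\rceil$ binary digits, with the following properties. For independent $b_j,b_j'\sim\mathsf{Ber}(\pi_j)$ and $H\sim\mathsf{DL}(w)$, set
$$Z_0=\sum_{j<c}2^j(b_j-b_j'),\qquad Z=Z_0+NH.$$

1. $Z$ is $\theta$-smooth.
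2. $|Z|$ is stochastically dominated by $|L|$ for $L\sim\mathsf{DL}(r)$.
3. $\sum_jd_j=O(K+\Lambda^2)$, and $N\le4K/\theta$ if $c\ge1$.

*Proof:* We choose $u_0,\dots,u_c$ in turn so that
$$(1-\xi)\theta\le u_j-\sum_{i<j}u_i\le\theta.\tag{1}$$
By induction, the interval allowed for $u_j$ has length $\xi\theta$ and lies in $[2^j(1-\xi)\theta,\,2^j\theta]$.

For $u\ge0$, the derivative of $u\mapsto1/(1+e^u)$ has absolute value at least $e^{-u}/4$. The image of the interval therefore has length at least $\xi\theta e^{-2^j\theta}/4\ge2^{-d_j}$. For $j<c$, we can thus choose $u_j$ so that $\pi_j=1/(1+e^{u_j})$ is a multiple of $2^{-d_j}$. Choose $u_c$ so that $w=e^{-u_c}$ is rational. Then $w\le e^{-K}$.

Let $G=\sum_{j<c}2^jb_j+NH_1$, where $H_1$ is geometric with ratio $w$ and independent of the $b_j$. If $x\ge0$ has low binary digits $x_0,\dots,x_{c-1}$, then
$$f(x):=\Pr[G=x]\ \propto\ \exp\Big(-\sum_{j<c}u_jx_j-u_c\lfloor x/N\rfloor\Big).$$
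Let $j$ be the position of the lowest zero among these digits, with $j=c$ if there is none. Passing from $x$ to $x+1$ decreases the exponent by $u_j-\sum_{i<j}u_i$. By (1), we get $e^{-\theta}\le f(x+1)/f(x)\le r$ for all $x\ge0$.

The variable $Z$ is distributed as the difference of two independent copies of $G$. Its mass function $\mu$ is symmetric, and $\mu(z)=\sum_{x\ge0}f(x+z)f(x)$ for $z\ge0$. Hence $e^{-\theta}\le\mu(z+1)/\mu(z)\le r$ for $z\ge0$, which proves item 1. It also shows that the likelihood ratio $\mu(z)/\Pr[L=z]$ is non-increasing in $|z|$, which implies item 2.

If $c\ge1$, minimality of $c$ gives $\theta N\le4K$, and so $c\le\log K+\Lambda$. Therefore $\sum_jd_j\le4K\log e+c(\Lambda+1)=O(K+\Lambda^2)$. □

Next we stretch $Z$ by a factor $s$ and fill in the gaps.

**Lemma 3.** Let $0<\xi\le1/4$, and let $s$ be a positive integer with $s=1$ or $s\le\xi\sigma$. Apply Lemma 2 with
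$$\theta=\ln\big(1+s(e^{1/\sigma}-1)\big).\tag{2}$$
Let $V=U+U'-(s-1)$, where $U,U'$ are uniform on $[0..s)$ and $U,U',Z$ are independent.

1. $sZ+V$ is $(1/\sigma)$-smooth.
2. $\theta\ge(1-\xi/2)s/\sigma$.
3. For all $a\ge0$, $\Pr[s|Z|>a]\le\frac{2e^\xi}{1+p}\,e^{-(1-2\xi)a/\sigma}$.
4. $\mathbb E[(sZ)^2]\le2\sigma^2/(1-2\xi)^2$.

*Proof:* We have $\Pr[V=v]=(s-|v|)/s^2$ for $|v|\le s$. So the mass function $\nu$ of $sZ+V$ satisfies
$$\nu(sz+j)=\frac{(s-j)\mu(z)+j\mu(z+1)}{s^2},\qquad0\le j\le s.$$
Let $m=\min\{\mu(z),\mu(z+1)\}$. On this block, all values of $\nu$ are at least $m/s$, and consecutive values differ by at most $(e^\theta-1)m/s^2$. Their ratio is thus at most $1+(e^\theta-1)/s=e^{1/\sigma}$. This proves item 1.

If $s=1$, then $\theta=1/\sigma$ and $r\ge p$. Otherwise $\ln(1+s/\sigma)\le\theta\le s/\sigma\le\xi$, and so $r\ge e^{-\xi}$. Item 2 follows from $\ln(1+x)\ge x-x^2/2$. In both cases,
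$$r^{1/s}\le e^{-(1-2\xi)/\sigma}\qquad\text{and}\qquad\frac2{1+r}\le\frac{2e^\xi}{1+p}.$$
For $L\sim\mathsf{DL}(r)$, we have $\Pr[|L|>x]\le2r^x/(1+r)$ and $\mathbb E[L^2]=2r/(1-r)^2\le2/\ln^2r$. Items 3 and 4 now follow from item 2 of Lemma 2. □

For $\beta\in(0,1)$ and $\rho\in(0,1]$, define
$$\alpha=\sigma\Big(\ln\frac2{(1+p)\beta}+\rho\Big),\qquad\xi=\frac\rho{4\ln(2/\beta)+12},\qquad\eta=\frac{\beta\rho}4.\tag{3}$$
Setting $\rho=0$ in $\alpha$ gives the usual error bound for $\mathsf{DL}(p)$; see the proof of [1, Prop. 3].

**Corollary 1.** With the parameters (3), the variable $Z$ of Lemma 3 satisfies $\Pr[s|Z|>\alpha-3\xi\sigma]\le\beta-\eta$.

*Proof:* Put $L_0=\ln(2/((1+p)\beta))$, so that $0<L_0\le\ln(2/\beta)$. By item 3 of Lemma 3, the probability is at most $\beta e^y$, where
$$y=L_0+\xi-(1-2\xi)(L_0+\rho-3\xi)\le-\rho+\xi(2L_0+6)\le-\rho/2.$$
Finally, $e^{-\rho/2}\le1-\rho/4$. □

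## 4 Three Noise Generation Protocols

### 4.1 The First Protocol

We begin with the range test for the low part, shown in Fig. 1.

> **Parameters.** $s\ge2$, $M=2s<q/2$, and $\kappa\in\mathbb N$.
>
> **Input.** A dealer holds $W\in[0..M)$.
>
> **Output.** $[\![W]\!]$ and a public decision.
>
> **Protocol.**
> 1. For $j\in[\kappa]$, the dealer picks $A_{j,0}$ uniformly from $[0..M)$ and sets $A_{j,1}=(A_{j,0}+W)\bmod M$. It deals $W$ and all $A_{j,0},A_{j,1}$.
> 2. After the dealing, the parties open joint uniform bits $\chi_1,\dots,\chi_\kappa$.
> 3. For each $j$, they open $A_{j,\chi_j}$ and $F_j(F_j-M)$, where $F_j=W+A_{j,0}-A_{j,1}$.
> 4. They accept if every opened $A_{j,\chi_j}$ lies in $[0..M)$ and every product is zero.

*Fig. 1: The range test.*

**Lemma 4.** The range test costs $O(\kappa)$. An honest dealer is always accepted, and the values opened in its test are independent of $W$. A corrupted dealer is accepted with $|W-(s-1)|>3s$ with probability at most $2^{-\kappa}$.

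*Proof:* For an honest dealer, $F_j\in\{0,M\}$. Given $W$ and the challenges, the opened $A_{j,\chi_j}$ are independent and uniform on $[0..M)$.

Suppose that, for some $j$, the product is zero and both $A_{j,0}$ and $A_{j,1}$ lie in $[0..M)$. Then $W$ is congruent to an integer in $(-M,2M)$, so $|W-(s-1)|\le3s$. Hence, if $|W-(s-1)|>3s$, then for each $j$ at least one of the two challenges leads to rejection. The challenges are uniform and independent of the dealt values. □

We now treat the high part. Let $\gamma=2^{-\kappa}$ and $K=(\kappa+1)\ln2$, so that Lemma 2 gives $w\le\gamma/2$. For $H\sim\mathsf{DL}(w)$, we have $\Pr[H\ne0]=2w/(1+w)\le\gamma$. We can therefore define a distribution $\mathcal X$ on $\mathbb Z$ that gives mass $\Pr[H=x]/\gamma$ to each $x\ne0$ and the remaining mass to 0. For independent $B\sim\mathsf{Ber}(\gamma)$ and $X\sim\mathcal X$,
$$BX\sim\mathsf{DL}(w).\tag{4}$$
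A party can sample $\mathcal X$ exactly with an expected constant number of coins of rational bias. With probability $2w/((1+w)\gamma)$, it outputs a random sign times one plus a geometric variable of ratio $w$. Otherwise it outputs 0.

The first protocol, shown in Fig. 2, uses (2), (3), and
$$\kappa=\Big\lceil\log\frac{2(t+1)}\eta\Big\rceil,\qquad s=\max\Big\{1,\Big\lfloor\frac{\xi\sigma}{t+1}\Big\rfloor\Big\}.$$

> **Input.** $\boldsymbol x\in D^n$.
>
> **Output.** $g(\boldsymbol x)+E\in\mathbb Z_q$.
>
> **Protocol.** Steps 1–3 run in parallel.
> 1. Generate the secret coins $b_j,b_j'$ of Lemma 2 and compute $[\![Z_0]\!]$. Generate independent secret coins $B_1,\dots,B_{t+1}\sim\mathsf{Ber}(\gamma)$.
> 2. Each party $i\in[t+1]$ samples $X_i\sim\mathcal X$ and deals $X_i\bmod q$.
> 3. If $s\ge2$, each party $i\in[t+1]$ runs the range test on $W_i=U_i+U_i'$, where $U_i,U_i'$ are uniform on $[0..s)$. Set $V_i=W_i-(s-1)$ if the party is accepted. Set $V_i=0$ if it is rejected or if $s=1$.
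> 4. Compute $[\![E]\!]=s[\![Z_0]\!]+sN\sum_i[\![B_iX_i]\!]+\sum_i[\![V_i]\!]$.
> 5. Open the sum of $[\![E]\!]$ and the output of $\Pi_g$.

*Fig. 2: The first protocol.*

**Theorem 1.** Let $\epsilon>0$, $\beta\in(0,1)$ and $\rho\in(0,1]$. Let $\alpha$ be as in (3), and assume $R+\alpha<q/2$. In either setting of Section 2.2, the protocol of Fig. 2 is $(t;\epsilon,0)$-differentially private for $g$ and has $(\alpha,\beta)$-utility. Its noise generation takes 8 rounds and has cost
$$O\Big(t\log\frac{2t}{\beta\rho}+\log^2\frac2\rho\Big).$$

*Proof:* If $s\ge2$, then $2s\le\xi\sigma\le\alpha<q/2$, so the range test is well defined. Fix an adversary and an honest party $h\in[t+1]$. Put
$$Z=Z_0+NB_hX_h,\qquad E^*=sZ+V_h,\qquad Y=\sum_{i\ne h}(sNB_iX_i+V_i).$$
Then $E=E^*+Y$ in $\mathbb Z_q$. Party $h$ is always accepted. By (4), $Z$ and $V_h$ have the joint law required in Lemma 3, so $E^*$ is $(1/\sigma)$-smooth.

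*Privacy.* The variable $E^*$ is a function of the coins $b_j,b_j',B_h$ and of $X_h,W_h$. Among these, only $W_h$ enters any value opened before Step 5. By Lemma 4, those opened values are independent of $W_h$. The earlier view and $Y$ are functions of those values, the adversary's inputs and coins, and the remaining independent randomness of the protocol. Hence they are jointly independent of $E^*$, and Lemma 1 applies with $\delta_0=0$. This argument does not use the soundness of the range test.

*Utility.* Some $B_i$ equals 1 with probability at most $(t+1)\gamma\le\eta/2$. By Lemma 4, some $|V_i|$ exceeds $3s$ with probability at most $t\gamma\le\eta/2$. Outside these two events, $Z=Z_0$ and $E=sZ+\sum_iV_i$. The last sum is zero if $s=1$, and otherwise has absolute value at most $3s(t+1)\le3\xi\sigma$. By Corollary 1, $|E|\le\alpha$ except with probability $\beta$. In that case there is no wrap-around, since $R+\alpha<q/2$.

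*Cost.* The coins $B_i$, the products and the range tests cost $O(t\kappa)$. We have $s/\sigma\ge\xi/(2(t+1))$, so item 2 of Lemma 3 gives $\theta\ge\xi/(4(t+1))$. Thus $\Lambda\le\log(16(t+1)/\xi^2)$, and
$$\Lambda^2=O\big(\log^2(2t)+\log(2/\beta)+\log^2(2/\rho)\big).$$
The coins $b_j,b_j'$ cost $O(K+\Lambda^2)$ by Lemma 2. Since $\kappa$ and $K$ are $O(\log(2t/(\beta\rho)))$, the bound follows.

All coins are ready after 7 rounds, and the range tests finish within that time. The products take one more round. □

If $\epsilon\le\Delta$, then $\ln(1+p)\ge\ln(1+1/e)>0.3$. Taking $\rho=0.3$ gives the following.

**Corollary 2.** If $\epsilon\le\Delta$ and $R+\sigma\ln(2/\beta)<q/2$, there is a $(t;\epsilon,0)$-differentially private protocol for $g$ with $(\sigma\ln(2/\beta),\beta)$-utility, 8 rounds, and cost $O(t\log(2t/\beta))$.

### 4.2 The Second Protocol

This protocol needs no dealers. With $\xi,\eta$ as in (3), let $s$ be the largest power of two not exceeding $\max\{1,\xi\sigma\}$. Put $\gamma=2^{-\lceil\log(2/\eta)\rceil}$ and $K=\ln(8q^2/(\gamma\rho))$.

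The parties generate $Z_0$ as before, and $V$ from $2\log s$ secret uniform bits. They also generate a secret coin $B\sim\mathsf{Ber}(\gamma)$ and a secret uniform $J\in\mathbb Z_q$. The noise is
$$E=sZ_0+V+BJ.$$

**Theorem 2.** Under the hypotheses of Theorem 1, this protocol is $(t;\epsilon,0)$-differentially private for $g$ and has $(\alpha,\beta)$-utility. Its noise generation takes 8 rounds and has cost $O(\log(q/(\beta\rho))+\log^2(2/\rho))$.

*Proof:* For the analysis, let $Z=Z_0+NH$ with an independent $H\sim\mathsf{DL}(w)$. The laws of $sZ+V$ and $sZ_0+V$ modulo $q$ differ pointwise by at most $\Pr[H\ne0]\le2w$. The former is $(1/\sigma)$-smooth. Hence the mass function $\omega$ of $E$ satisfies
$$\omega(y)-e^{1/\sigma}\omega(y\pm1)\le2w(1+e^{1/\sigma})-(e^{1/\sigma}-1)\gamma/q.\tag{5}$$
From $\rho\sigma\le\alpha<q/2$ we obtain $\tanh(1/(2\sigma))\ge\min\{1,1/\sigma\}/4\ge\rho/(4q)$. Since $2w\le\gamma\rho/(4q^2)$, the right side of (5) is at most zero. So $E$ is $(1/\sigma)$-smooth, and Lemma 1 applies with $Y=0$.

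Except with probability $\gamma+2w\le\eta$, we have $E=sZ+V$. Also $|V|\le s-1\le\xi\sigma$, so utility follows from Corollary 1. Finally, $\theta\ge\xi/4$ and $s<q$, and the cost is $O(K+\Lambda^2+\log s)$. □

### 4.3 The Third Protocol

To bound the error in every execution, we truncate the high parts and verify them. Let $\epsilon\le1$, so that $\sigma\ge1$, and let $\delta\in(0,1)$ and $\rho\in(0,1]$. Put $\xi=\rho/32$ and $\ell=\lceil\log\log(8/\delta)\rceil$. Let $\kappa$ be the least positive integer with
$$64(\kappa+1)^2(t+1)^24^\ell2^{-\kappa}\le\rho/2.\tag{6}$$
Then $\kappa=O(\ell+\log(2t/\rho))$. Define $\gamma$, $K$ and $\mathcal X$ from $\kappa$ as in Section 4.1. Define $s$ from $\xi$ and generate $V$ as in Section 4.2.

Each party $i\in[t+1]$ samples $X_i\sim\mathcal X$ and replaces it by 0 if $|X_i|\ge2^\ell$. It deals the $\ell+1$ binary digits of $X_i+2^\ell$. For each dealt digit $x$, the parties open $x(x-1)$, and they set $X_i=0$ if any of these products is nonzero. With independent secret coins $B_i\sim\mathsf{Ber}(\gamma)$, the noise is
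$$E=sZ_0+V+sN\sum_iB_iX_i.$$

**Theorem 3.** With these parameters, let $\alpha_{\max}=16(\kappa+1)(t+1)2^\ell\sigma$ and assume $R+\alpha_{\max}<q/2$. In either setting of Section 2.2, this protocol is $(t;\epsilon,\delta)$-differentially private for $g$. For every adversary, its error is always at most $\alpha_{\max}$, and its mean squared error is at most $(2+\rho)\sigma^2$. Its noise generation takes 8 rounds and has cost
$$O\Big(\log(2\sigma)+t\log\log\frac8\delta+t\log\frac{2t}\rho+\log^2\frac2\rho\Big).$$

*Proof:* For an honest $h\in[t+1]$, all opened products are zero. Truncation changes $B_hX_h$ with probability at most $2w^{2^\ell}\le\delta/4$. Apply Lemma 1 to $E^*=sZ_0+V+sNB_hX_h$ with $\delta_0=\delta/4$. Since $1+e^\epsilon<4$, this gives privacy.

The digit checks force $|X_i|\le2^\ell$ for all $i$. If $c\ge1$, then $sN\le4Ks/\theta\le8(\kappa+1)\sigma$. If $c=0$, the same bound follows from $s\le\sigma$. Since $|sZ_0+V|\le sN$, we always have $|E|\le\alpha_{\max}$.

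The variable $sZ_0+V$ has mean zero and is independent of $\sum_iB_iX_i$. Moreover $\mathbb E[Z_0^2]\le\mathbb E[Z^2]$ for $Z$ as in Lemma 2, and $(\sum_iB_iX_i)^2\le(t+1)4^\ell\sum_iB_i$. By item 4 of Lemma 3 and by (6),
$$\mathbb E[E^2]\le\frac{2\sigma^2}{(1-2\xi)^2}+\xi^2\sigma^2+(sN)^2(t+1)^24^\ell\gamma\le(2+10\xi)\sigma^2+\frac\rho2\sigma^2\le(2+\rho)\sigma^2.$$
The cost is $O(\log s+t(\kappa+\ell)+K+\Lambda^2)$, where $\theta\ge\xi/4$. □

## 5 A Lower Bound for Protocols without Dealers

Call a protocol *dealer-free* if it outputs $g(\boldsymbol x)+E$, where $E$ is generated independently of the inputs as follows. The parties use only Rand, Mult, and openings of affine functions of the secret values. Each operation is an arbitrary function of the values opened so far. At the end, they either abort publicly or take for $E$ an affine function of the secret values.

We allow Mult to compute any polynomial of degree two in the secret values, which covers inner products. The Laplace protocols of [1] and the protocol of Theorem 2 are dealer-free.

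For noise computed from $m$ uniform bits, a lower bound is easy. Unless the support is all of $\mathbb Z_q$, a point of mass at least $2^{-m}$ lies next to a point of mass zero. For random field elements and adaptive openings, we need algebraic geometry.

Varieties are affine and are taken over the algebraic closure of $\mathbb Z_q$. The degree of a variety is the sum of the degrees of its irreducible components. A *rational point* is a point with coordinates in $\mathbb Z_q$. We use the Bézout inequality $\deg(C\cap C')\le\deg C\deg C'$ and the following facts [22, Sec. 2 and Thm. 7.1]. Here $C$ has dimension $d$ and degree $k$.

- **(F1)** $C$ has at most $kq^d$ rational points.
- **(F2)** If $C$ is irreducible and not defined over $\mathbb Z_q$, it has at most $k^2q^{d-1}$ rational points. (Apply (F1) to the intersection of $C$ with its Frobenius conjugate.)
- **(F3)** If $C$ is irreducible and defined over $\mathbb Z_q$, $d>0$ and $q>2(d+1)k^2$, then its number of rational points differs from $q^d$ by at most $(k-1)(k-2)q^{d-1/2}+5k^{13/3}q^{d-1}$.

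A *transcript* $\tau$ is the sequence of values opened during noise generation, and it determines the operations performed. Let $j_\tau$ be the number of calls to Rand. Introduce one coordinate for each result of Rand or Mult. Let $\mathcal V_\tau$ be the variety defined by the quadratic equations of the multiplications and the affine equations of the openings. The executions with transcript $\tau$ correspond bijectively to the rational points of $\mathcal V_\tau$, and each has probability $q^{-j_\tau}$.

For a variety $\mathcal V$, put $\Phi(\mathcal V)=\sum_C\deg C\cdot q^{\dim C}$, where the sum is over its irreducible components.

**Lemma 5.** We have $\sum_\tau q^{-j_\tau}\Phi(\mathcal V_\tau)\le2^k$, where the sum is over the complete transcripts with at most $k$ calls to Mult.

*Proof:* Consider a node of the execution tree with variety $\mathcal V$, reached after $i$ calls to Mult and $j$ calls to Rand. Give it the weight $2^{-i}q^{-j}\Phi(\mathcal V)$. The root has weight 1.

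- Rand replaces each component by its product with a line. The weight is unchanged.
- Mult replaces each component by the graph of a quadratic function on it. The dimension is unchanged and the degree at most doubles, so the weight does not increase.
- An opening cuts $\mathcal V$ with $q$ parallel hyperplanes, one for each child. A component $C$ on which the opened function is constant goes to at most one child. Any other component contributes at most $\deg C\cdot q^{\dim C-1}$ to the value of $\Phi$ at each child. So the children's total weight is at most that of their parent.

Hence the leaves have total weight at most 1. □

**Theorem 4.** Let $g$ be non-constant, $\epsilon\le1$, $\beta\le1/2$ and $\alpha\le\sqrt q$. Suppose that a dealer-free protocol is $(t;\epsilon,\delta)$-differentially private for $g$ against passive adversaries and has $(\alpha,\beta)$-utility. Then its expected number $m$ of calls to Rand and Mult satisfies
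$$m\ge\tfrac1{20}\min\{\log(1/\delta),\log q\}-2.$$

*Proof:* Let $k=\lfloor4m\rfloor$ and $\Gamma=2^k$. If $q<2^{14}\Gamma^5$, then $m\ge(\log q-14)/20$ and we are done. Assume $q\ge2^{14}\Gamma^5$. We show that $\delta\ge1/(32\Gamma)$, which gives $m\ge(\log(1/\delta)-5)/4$ and completes the proof.

Call a transcript *short* if it makes at most $k$ calls to Rand and Mult. By Markov's inequality, the transcript is short with probability at least $3/4$. For short $\tau$, we have $\deg\mathcal V_\tau\le\Gamma$ and $\dim\mathcal V_\tau\le k$.

Call a short execution *exceptional* if its point lies on a component not defined over $\mathbb Z_q$. By (F2) and Lemma 5, the exceptional executions have total probability at most
$$\frac\Gamma q\sum_{\tau\text{ short}}q^{-j_\tau}\Phi(\mathcal V_\tau)\le\frac{\Gamma^2}q.\tag{7}$$

Now consider a short, non-aborting $\tau$ for which some component is defined over $\mathbb Z_q$. Let $d$ be the largest dimension of such a component, and put $P_\tau=q^{d-j_\tau}$. By (F3) and the size of $q$, each such component of dimension $d$ has at least $q^d/2$ rational points. This is trivial if $d=0$. Hence $\Pr[\tau]\ge P_\tau/2$, and $\sum_\tau P_\tau\le2$.

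Let $A_\tau$ be the set of values $z$ such that $E$ is identically $z$ on one of these $d$-dimensional components. Then $|A_\tau|\le\Gamma<q$, and
$$\begin{aligned}\Pr[\tau,\ \text{not exceptional}]&\le\Gamma P_\tau,\\ \Pr[\tau,\ E=z]&\ge P_\tau/2&&\text{for }z\in A_\tau,\\ \Pr[\tau,\ E=z,\ \text{not exceptional}]&\le\Gamma P_\tau/q&&\text{for }z\notin A_\tau.\end{aligned}\tag{8}$$
The first line follows from (F1). So does the third, because for $z\notin A_\tau$ the hyperplane $E=z$ meets every component defined over $\mathbb Z_q$ in dimension at most $d-1$.

Let $\mathcal T$ be the set of these $\tau$ with $A_\tau\ne\emptyset$. An accurate output requires $E$ to be one of at most $2\alpha+1\le3\sqrt q$ residues. By utility, (7) and (8),
$$\frac12\le\frac14+\frac{\Gamma^2}q+\Gamma\sum_{\tau\in\mathcal T}P_\tau+\frac{6\Gamma}{\sqrt q}.$$
The second and fourth terms sum to less than $1/8$. Therefore $\sum_{\tau\in\mathcal T}P_\tau\ge1/(8\Gamma)$.

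Since $g$ is non-constant, there are neighboring inputs with $a=g(\boldsymbol x)-g(\boldsymbol y)\ne0$ in $\mathbb Z_q$. Corrupt one party whose input is the same in both. This party sees $\tau$ and the output.

As $q$ is prime, each $\tau\in\mathcal T$ has some $z_\tau\in A_\tau$ with $z_\tau+a\notin A_\tau$. Consider the event that $\tau\in\mathcal T$ and the output is $g(\boldsymbol x)+z_\tau$.

- On input $\boldsymbol x$, it means $E=z_\tau$. By (8), it has probability at least $1/(16\Gamma)$.
- On input $\boldsymbol y$, it means $E=z_\tau+a$. By (7) and (8), it has probability at most $\Gamma^2/q+2\Gamma/q\le3\Gamma^2/q$.

Differential privacy now gives $\delta\ge1/(16\Gamma)-3e\Gamma^2/q\ge1/(32\Gamma)$. □

## 6 Comparison

Table 1 compares the protocols for constant $\rho$. The first three rows are taken from [1, Table 1], with $d\ge\log(1/\delta)$ and $N$ at least of order $\sigma\ln(1/\delta)$.

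*TABLE 1: Generating one sample of Laplace-type noise*

| Reference | Privacy | Rounds | Cost | May abort |
|---|---|---|---|---|
| [2] | $(\epsilon,\delta)$ | $2\lceil\log d\rceil+11$ | $O(d\log N+\log q)$ | yes |
| [1, Thm. 1] | $(\epsilon,\delta)$ | 19 | $O(d\log N+\log q)$ | yes |
| [1, Thm. 2] | $(\epsilon,\delta)$ | 14 | $O(dN)$ | no |
| Theorem 1 | $(\epsilon,0)$ | 8 | $O(t\log(2t/\beta))$ | no |
| Theorem 2 | $(\epsilon,0)$ | 8 | $O(\log(q/\beta))$ | no |
| Theorem 3 ($\epsilon\le1$) | $(\epsilon,\delta)$ | 8 | $O(\log(2\sigma)+t\log(2t)+t\log\log(8/\delta))$ | no |

### 6.1 Utility and Communication Complexity

For $\epsilon\le\Delta$ and $\rho=0.3$, Theorems 1 and 2 meet the error bound $\sigma\ln(2/\beta)$ of [1, Thm. 2], without its additive loss in $\beta$. Our noise is not exactly discrete Laplace; the guarantees are those of Section 2.3.

Theorem 1 is best for a small number of servers. For large $t$, Theorem 2 applies, and its cost bound is no larger than that of [1, Thm. 1] whenever $\beta\ge\delta$. All costs count field operations, so in every row the number of bits carries a further factor of $\log q$.

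### 6.2 Concrete Comparison

Take $t=1$, $\Delta=1$, $\epsilon=0.5$, $\beta=0.2$ and $q=2^{61}-1$, as in [1, Sec. 6.1.4], and let $\rho=0.3$. The first protocol then has $s=1$, $\kappa=9$, $c=4$ and $(d_0,\dots,d_3)=(10,11,13,15)$. Its coins use $2\cdot49+2\cdot9=116$ uniform bits.

In the accounting of [1], each bit costs 19 invocations. Adding two dealings and two products gives 2,208 invocations, with $\delta=0$. For $\delta=2^{-60}$, the formulas of [1, Sec. 6.1.3] give more than 22,000 invocations for their first protocol and more than 90,000 for their second. These are operation counts; we have not implemented the protocols.

## 7 Conclusion

We showed that actively secure noise generation with pure differential privacy and Laplace accuracy needs only a number of field operations that is independent of $\epsilon$, $\Delta$ and $q$. Under the hypotheses of Theorem 4, this is impossible with joint uniform randomness alone. We do not know whether the factor $t\log(2t/\beta)$ in Theorem 1 or the term $\log\log(1/\delta)$ in Theorem 3 is optimal.
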